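# Anchored Causal Inference under Unknown Measurement Error at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal discovery among the latent variables of a linear Gaussian structural equation model when the process that corrupts each variable is unknown. We require only that the latent moments have unbiased estimators, which are themselves unknown. This allows arbitrary monotone response curves combined with additive noise, multiplicative noise and dropout. We estimate the off-diagonal latent correlations, up to unidentifiable scale factors, at rate $\sqrt{\log p/n}$. The estimator runs in polynomial time and needs no smoothness or genericity. Under a nondegeneracy condition, it yields an estimator asymptotically equivalent to a method-of-moments estimator that knows the noise. With one measurement per variable, rank constraints between disjoint sets of variables can therefore be tested at the noise-free rate. If each variable with children has a second measurement, the Markov equivalence class is recovered from the optimal $O(\lambda^{-2}\log p)$ samples, where $\lambda$ is the smallest nonzero partial correlation.

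## 1 Introduction

Many variables whose causal relations matter, such as the activity of a gene or the attitude of a survey respondent, are available only through noisy measurements. Algorithms that learn a directed acyclic graph (DAG) from conditional independence (CI) relations [17] fail on such data, because conditioning on a noisy copy of a variable does not block the paths through it.

Saeed, Belyaeva, Wang and Uhler [14] addressed this problem for Gaussian latent variables. They call the measurement $X_i$ of a latent variable $Z_i$ its *anchor*. By converting moments of the anchors into moments of the latent variables, they obtain asymptotically normal partial correlations and a consistent estimate of the Markov equivalence class. The conversion must be known. In their motivating application, single-cell RNA sequencing, it is not: one has to model both the dropout mechanism and the scale on which expression is Gaussian.

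Without such a model, every anchor contributes an unknown infinite-dimensional kernel, and recovering these kernels is a severely ill-posed problem. We show that the causal constraints can nevertheless be estimated at the parametric rate. The reason is that certain ratios of latent correlations are generalized eigenvalues of observable covariance operators, and every well-behaved approximate eigenfunction has a substantial Hermite component of bounded degree.

Our contributions are the following:

- We estimate every bounded block of off-diagonal latent correlations, up to row and column scaling, with error $O(\sqrt{\log p/n})$. The bound is uniform over a nonparametric class of noise processes and holds however small or degenerate the correlations are (Theorem 1).
- We learn transformations of the anchors whose covariances are those of linear measurements up to $o(n^{-1/2})$. This gives asymptotically normal test statistics without a noise model (Theorem 2).
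- We recover the Markov equivalence class with optimal sample size, given a second anchor for each variable with children (Theorem 3). Second anchors cannot be dispensed with in general.

## 2 Preliminaries and Related Work

Let $Z$ be generated by a linear Gaussian structural equation model on a DAG $\mathcal G$. Means and variances can be absorbed into the measurement process, so each $Z_i$ is standard normal. Write $\Sigma=(\rho_{ij})$ for the correlation matrix. We observe $n$ independent copies of the real-valued anchors $X_1,\dots,X_p$. A latent variable may have a second anchor. We then list it twice among $Z_1,\dots,Z_p$ and call the two indices *twins*. Twin pairs are known.

Let $h_1(z)=z,\ h_2,\ h_3,\dots$ be the orthonormal Hermite polynomials. We identify a function $u$ of $X_i$ with the random variable $u(X_i)$, write $\|u\|_r$ for its $L^r$ norm, and put
$$a_k(u)=\mathbb E[u(X_i)h_k(Z_i)],\qquad\text{so that}\qquad \sum_{k\ge1}a_k(u)^2\le \operatorname{Var}u .$$
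Suppose each anchor is independent of all other variables given its own latent variable. For square-integrable functions $u$ of $X_i$ and $g$ of $X_j$ with $i\ne j$, Mehler's formula [11] gives
$$\operatorname{Cov}(u,g)=\sum_{k\ge1}\rho_{ij}^k\,a_k(u)\,a_k(g).\tag{1}$$

For *linear* anchors, the observed covariance equals $\Sigma$ up to scaling and an unknown diagonal. Vanishing minors of $\Sigma_{AB}$, for disjoint $A$ and $B$, are then observable, and trek separation [18] describes them graphically. They underlie the algorithms of Silva et al. [16], who also use multiple indicators to express latent CI relations, and the recovery of noisy Gaussian trees by Katiyar et al. [10]. Zhang et al. [20] and Yang et al. [19] study identifiability with one linear anchor per variable.

Gaussian copula methods allow unknown monotone distortions, either without noise [7, 13] or after Gaussian noise [3]. Dai et al. [4] allow unknown dropout when the detected values are exact. Li et al. [12] propose Hessian rank constraints for nonlinear latent variable models.

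Our argument draws on three earlier ideas. Hu and Schennach [8] identify nonclassical measurement error by diagonalizing observable operators, using three conditionally independent views of the latent variable and a known centering. Santos [15] and Bennett et al. [1] show that certain functionals in ill-posed linear problems are estimable at rate $n^{-1/2}$. De Leeuw [5] observed, in the absence of noise, that estimating linearizing transformations has no first-order effect on correlations. To our knowledge, no finite-sample parametric rate was previously known for latent causal constraints under nonparametric noisy anchors.

## 3 Anchored Causal Inference without a Noise Model

We first state the model and explain what it can identify. We then give the estimator, the resulting tests, and the guarantee for structure learning.

**Assumptions.**

**(A1)** $Z$ is as in Section 2, and $|\rho_{ij}|\le1-\gamma$ for some $\gamma>0$ whenever $i\neq j$ are not twins.

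**(A2)** Given $Z_i$, the anchor $X_i$ is independent of all other latent variables and anchors. For each $k\ge1$ there is a function $f_{ik}$ with
$$\mathbb E[f_{ik}(X_i)\mid Z_i]=h_k(Z_i).$$
It is the difference of two functions that are nondecreasing on the range of $X_i$ and have $L^8$ norm at most $L_k$.

Thus the moments of $Z_i$ are expectations of functions of $X_i$, as in the dropout model of [14]. The estimator is not given these functions. By (1),
$$\operatorname{Cov}(u,f_{jk})=\rho_{ij}^k\,a_k(u)\qquad\text{for every square-integrable function $u$ of $X_i$, } i\neq j.\tag{2}$$

**Example 3.1.** Let $X_i=\varphi_i(Y_i)$ with $Y_i=\xi_iZ_i+\zeta_i$, where $\varphi_i$ is any strictly monotone function. The pairs $(\xi_i,\zeta_i)$ are independent of each other and of $Z$, have finite moments of all orders, and satisfy $\xi_i\ge0$ and $\mathbb E\xi_i>0$. Their laws and the $\varphi_i$ are unknown. This covers additive and multiplicative noise, random dropout, and unflagged outliers.

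Here $\mathbb E[Y_i^k\mid Z_i]$ is a polynomial of degree exactly $k$, so some polynomial $Q_{ik}$ satisfies $\mathbb E[Q_{ik}(Y_i)\mid Z_i]=h_k(Z_i)$. Every polynomial is a difference of two nondecreasing polynomials. Hence (A2) holds with $f_{ik}=Q_{ik}\circ\varphi_i^{-1}$. ∎

With single anchors, one scale factor per variable is necessarily lost. Let $Z_i'=t_iZ_i+(1-t_i^2)^{1/2}e_i$, where $0<|t_i|\le1$ and the $e_i$ are independent standard normal variables. Anchors of $Z'$ that satisfy (A2) are also anchors of $Z$ that satisfy (A2), with $f_{ik}/t_i^k$ in place of $f_{ik}$. So the data cannot distinguish $\rho_{ij}$ from $t_it_j\rho_{ij}$. For instance, a three-node chain with a noisy middle node cannot be distinguished from a model that is faithful to the complete DAG.

To see how scale-free quantities can be estimated, take four variables with nonzero correlations. Suppose functions $u_1$ of $X_1$ and $u_3$ of $X_3$ satisfy, for all $g$,
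$$\operatorname{Cov}(u_1,g(X_2))=\operatorname{Cov}(u_3,g(X_2)),\qquad \operatorname{Cov}(u_1,g(X_4))=c\operatorname{Cov}(u_3,g(X_4)).$$
By (2), $(c-\tau^k)\,a_k(u_1)=0$ for all $k$, where $\tau=\rho_{14}\rho_{32}/(\rho_{12}\rho_{34})$. The values of $c$ with nontrivial solutions are therefore $\tau,\tau^2,\tau^3,\dots$, and they determine $\tau$. Algorithm 1 solves an empirical version of this problem along suitable cycles.

Fix an accuracy $\delta\in(0,1]$. Let $\mathbb P_n$ and $\operatorname{Cov}_n$ denote empirical probability and covariance. For an interval $I$, possibly unbounded or a single point, put $w_i(I)=\mathbb P_n(X_i\in I)+\delta^{3/2}$. Define
$$\mathcal U_i=\Big\{\sum_a c_a1_{H_a}(X_i):\ \text{finitely many half-lines }H_a,\ \sum_a|c_a|\,w_i(H_a)^{1/7}\le1\Big\},$$
$$\Gamma_ju=\left(\frac{\operatorname{Cov}_n(u,1_I(X_j))}{w_j(I)^{1/6}}\right)_{I},\qquad D_{ij}=\max_{I,J}\frac{|\operatorname{Cov}_n(1_I(X_i),1_J(X_j))|}{w_i(I)^{1/6}\,w_j(J)^{1/6}},$$
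where $I,J$ range over intervals. By Cauchy–Schwarz, $D_{ij}<1$. For twins we instead set $D_{ij}=1$.

A *block* has a row set $A$ and a column set $B$, which may overlap. Its *cells* are the pairs $(i,j)\in A\times B$ with $i\ne j$. We view them as edges of a bipartite graph on disjoint copies of $A$ and $B$. Given a cycle with a marked edge $e$ and nonzero values $y$ on its edges, let $\operatorname{alt}(y)$ be their product with exponents $+1,-1,+1,\dots$, starting at $e$. Scaling rows or columns does not change it.

---

**Algorithm 1.**

**Input:** the samples, a block $(A,B)$, the accuracy $\delta$, and constants $\Lambda,\Theta$.
**Output:** a number $\hat C_{ij}$ for each cell.

1. Discard the cells with $D_{ij}<\Theta\delta$, and set $\hat C_{ij}=0$ on them.
2. Find a spanning forest of the remaining cells with maximum total weight $D$. Set $\hat C_{ij}=D_{ij}$ on its edges.
3. Each other remaining cell $e=(i_0,j_0)$ closes a cycle in the forest. For $c\in\delta\mathbb Z$ with $D_e/\Lambda\le|c|\le\Lambda D_e$, let $C^c$ equal $c$ on $e$ and $D$ on the rest of the cycle. Call $c$ *admissible* if there are $u_i\in\Lambda\,\mathcal U_i$, one for each row of the cycle, such that
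$$\|\Gamma_{j_0}u_{i_0}\|_\infty\ge D_e/\Lambda,\tag{3}$$
$$\big\|\Gamma_ju_i/C^c_{ij}-\Gamma_ju_{i'}/C^c_{i'j}\big\|_\infty\le\Lambda\delta/D_e\tag{4}$$
for every column $j$ of the cycle and its two neighbours $i,i'$.
4. If some admissible $c$ has $\operatorname{alt}(C^c)<0$, retain only such values. Otherwise retain all admissible values. Let $\hat C_e$ be a retained value that minimizes $\big|\log|\operatorname{alt}(C^c)|\big|$.

---

Sampling error enters only through the next lemma, proved in Appendix A. For a step function $g$ of $X_j$, let $\|g\|_*$ be the infimum of $\sum_a|c_a|w_j(I_a)^{1/6}$ over all finite representations $g=c_0+\sum_ac_a1_{I_a}$ by intervals. Members of $\mathcal U_j$ have $\|g\|_*\le2$.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-p^2e^{-n\delta^2}$ on which the following hold, with absolute implied constants.*

*(a) $w_i(I)\asymp\mathbb P(X_i\in I)+\delta^{3/2}$ for all $i$ and $I$. Consequently $\|g-\mathbb Eg\|_6\lesssim\|g\|_*$.*

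*(b) $|\operatorname{Cov}_n(u,g)-\operatorname{Cov}(u,g)|\lesssim\delta\|u\|_*\|g\|_*$ for all step functions $u,g$ of two different anchors.*

*(c) For all $i,k$ there is $\tilde f_{ik}\in O(L_k)\,\mathcal U_i$ with $\|\tilde f_{ik}-f_{ik}\|_{6/5}\lesssim L_k\delta$.*

The following theorem is our main result.

**Theorem 1.** *Assume (A1) and (A2), and fix $m$. There are an integer $N=N(m,\gamma,L_1)$ and constants $\Lambda,\Theta,M$, depending only on $m,\gamma,L_1,\dots,L_N$, with the following property. On $\mathcal E$, for every block with $|A|,|B|\le m$, there are numbers $s_i,t_j$ with absolute values in $[1/M,M]$ such that*
$$|\hat C_{ij}-s_it_j\rho_{ij}|\le M\delta\qquad\text{for every cell }(i,j).$$
*In particular, for $n\ge\log(p^2/\eta)$, the choice $\delta^2=\log(p^2/\eta)/n$ gives error at most $M\sqrt{\log(p^2/\eta)/n}$ with probability at least $1-\eta$.*

The proof is in Appendix B. Condition (3) and the decay of $\rho^k$ in (1) force $u_{i_0}$ to have a substantial Hermite coefficient in some degree $k\le N$. Testing (4) against $f_{jk}$ isolates that degree, so the high degrees are never inverted. The proof uses (A2) only for $k\le N$, and it tolerates an $L^2$ error of order $\delta$ in the identity in (A2).

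**Corollary 1.** *There are constants $M',c'>0$, depending on the same quantities, such that the following holds for $\lambda\in(0,1]$ and $\delta=c'\lambda$. On $\mathcal E$, for all disjoint $A,B$ with $|A|=|B|\le m$,*
$$\det\Sigma_{AB}=0\ \Rightarrow\ |\det\hat C|\le M'\delta,\qquad\quad |\det\Sigma_{AB}|\ge\lambda\ \Rightarrow\ |\det\hat C|>M'\delta .$$

With one anchor per variable, $O(\lambda^{-2}\log p)$ samples thus answer all such rank queries simultaneously. These include the tetrad queries used in [10, 16].

To obtain asymptotically normal statistics, we learn unbiased estimators of the $Z_i$ themselves. This requires one more condition.

**(A3)** The bipartite graph of all cells $(i,j)\in[p]\times[p]$ with $\rho_{ij}\neq0$ is connected and has a cycle with $|\operatorname{alt}(\rho)|\ne1$.

For example, (A3) holds if no correlation vanishes and some tetrad ratio differs from $\pm1$. Run Algorithm 1 with $A=B=[p]$. For a sufficiently large constant $\Lambda'$, find $\hat u_i\in\Lambda'\mathcal U_i$ such that
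$$\big\|\hat C_{i'j}\Gamma_j\hat u_i-\hat C_{ij}\Gamma_j\hat u_{i'}\big\|_\infty\le\Lambda'\delta\ \ (i,i'\ne j),\qquad \max_{i\ne j}\|\Gamma_j\hat u_i\|_\infty\ge\max_{i\ne j}D_{ij}/\Lambda'.\tag{5}$$
Below, moments of $\hat u_i$ refer to a fresh observation.

**Theorem 2.** *Fix a distribution satisfying (A1)–(A3). Let $\delta=\kappa/\sqrt n$ for a constant $\kappa$, so that $\mathbb P(\mathcal E)\ge1-p^2e^{-\kappa^2}$. On $\mathcal E$, system (5) is solvable for large $n$. For every solution there are numbers $\alpha_i$, bounded away from zero and infinity, and functions $f_i$ with $\mathbb E[f_i(X_i)\mid Z_i]=Z_i$, such that uniformly on $\mathcal E$,*
$$\|\hat u_i-\mathbb E\hat u_i-\alpha_if_i\|_4=o(1),\qquad \operatorname{Cov}(\hat u_i,\hat u_j)=\alpha_i\alpha_j\rho_{ij}+o(n^{-1/2})\quad(i\ne j).\tag{6}$$
*Let $S$ and $S^\circ$ be the empirical covariance matrices of $(\hat u_i)$ and $(f_i)$ on a second, independent sample of size $n$. Then, conditionally on any first sample in $\mathcal E$,*
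$$S_{ij}=\alpha_i\alpha_jS^\circ_{ij}+o_P(n^{-1/2})\qquad(i\neq j).$$

The proof is in Appendix C, and the sample splitting follows [2]. The entries $S^\circ_{ij}$ are method-of-moments estimates computed with exact knowledge of the noise. If $Z_i$ has several unbiased estimators, $f_i$ may depend on the first sample. Otherwise it is the unique one.

By (6), the transformed data asymptotically have the covariance structure of the additive-error model of [20]. Identification arguments for that model which treat the error variances as unknown therefore apply here with single anchors.

**Corollary 2.** *In the setting of Theorem 2, let $A,B$ be disjoint sets of size $r$. Suppose $\Sigma_{AA}$ and $\Sigma_{BB}$ are nonsingular and $\Sigma_{AB}$ has rank $r-1$. Let $\hat\sigma^2$ be the empirical variance, on the second sample, of*
$$\sum_{i\in A,\,j\in B}\operatorname{cof}_{ij}(S_{AB})\,(\hat u_i-\bar u_i)(\hat u_j-\bar u_j),$$
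*where $\bar u_i$ is the sample mean and $\operatorname{cof}$ denotes a cofactor. Conditionally on any sequence of first samples in $\mathcal E$,*
$$\sqrt n\,\det(S_{AB})/\hat\sigma\xrightarrow{D}\mathcal N(0,1).$$

The asymptotic level of the resulting test is within $p^2e^{-\kappa^2}$ of its nominal level.

Finally, we turn to the Markov equivalence class. Suppose every member of $K$ has a twin, and let $K'$ be the set of these twins. We test $Z_i\perp\!\!\!\perp Z_j\mid Z_K$ by applying Corollary 1 to $A=\{i\}\cup K$ and $B=\{j\}\cup K'$. As in [9], we assume strong faithfulness: for $|K|\le d$, the partial correlation satisfies $|\rho_{ij\cdot K}|\ge\lambda$ unless $K$ d-separates $i$ and $j$.

**Theorem 3.** *Assume (A1), (A2) and strong faithfulness. Suppose that $\mathcal G$ has in-degree at most $d$, that every variable with children has a twin, and that the correlation matrix of any $d+2$ or fewer distinct latent variables has eigenvalues at least $\gamma$. Run the PC algorithm with the test above, conditioning on sets of at most $d$ variables that have twins. It returns the Markov equivalence class of $\mathcal G$ with probability at least $1-\eta$ whenever*
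$$n\ge M''\lambda^{-2}\log(p/\eta),$$
*where $M''$ depends only on $d,\gamma,L_1,\dots,L_N$. The order $\lambda^{-2}\log p$ is necessary even if $Z$ is observed exactly.*

The corollaries and Theorem 3 are proved in Appendix D.

## 4 Implementation

All empirical quantities depend on an interval only through the sample points it contains. Hence $\mathcal U_i$ can be parameterized by $O(n)$ coefficients, and $\Gamma_ju$ has $O(n^2)$ distinct entries. For fixed $c$, condition (4) is a system of linear inequalities. Condition (3) requires one of $O(n^2)$ further linear inequalities to hold.

A block has at most $m^2$ cycles to examine, each with $O(1/\delta)$ candidate values. For $\delta\ge n^{-1/2}$, Algorithm 1 therefore solves polynomially many linear programs of polynomial size. The same is true of (5). Only the ranks of the observations and their bivariate distributions are used.

### 4.1 Application: The Dropout Model

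The dropout model of [14] is Example 3.1 with $\varphi_i$ the identity and $(\xi_i,\zeta_i)=R_i\cdot(\sigma_i,\mu_i)$, where $R_i$ is Bernoulli. Our estimator needs neither the dropout rates nor the transformation that makes expression Gaussian. It also allows the detected values to be noisy.

Dropout may depend on the signal as well. Let $Y_i$ be as in Example 3.1, with $\mathbb P(Y_i=0)=0$. Suppose $Y_i$ is kept with probability $\pi_i(Y_i)$ and replaced by $0$ otherwise, before $\varphi_i$ is applied. Assume that $\pi_i$ is positive and monotone and that $1/\pi_i(Y_i)$ has all moments. A logistic $\pi_i$ qualifies if $Y_i$ has all exponential moments.

Then $Q_{ik}(y)1\{y\ne0\}/\pi_i(y)$ is unbiased for $h_k(Z_i)$. It satisfies (A2), because differences of nondecreasing functions with all moments form an algebra. Indeed, the product of two nondecreasing functions that vanish at $0$ is monotone on each side of $0$.

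Theorem 3 needs twins only for regulators. A twin can come from a second assay with its own unknown noise. It can also be the anchor of a known target gene that has no other neighbours, since adding Gaussian noise preserves (A2).

## 5 Discussion

Anchored causal inference does not need a noise model to attain the parametric rate. The missing knowledge costs one scale factor per variable, exactly as under additive Gaussian noise of unknown variance. With single anchors this prevents recovery of some DAGs by any method, and second anchors remove the obstruction.

The results have limits. The constants obtained from the proofs can be large, the tuning requires bounds on $L_k$ and $\gamma$, and we have not evaluated the procedure numerically. Gaussianity is used essentially in (1). Assumption (A2) excludes binary anchors. Discrete anchors such as counts are covered by Theorem 1 only when (A2) holds to accuracy $\delta$, and we prove nothing about shallow counts.

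## Appendix A. Proof of Lemma 1

We use a standard consequence of Talagrand's inequality and the maximal inequality for VC classes [6, Sections 3.3 and 3.5]. For any distribution $P$ on $\mathbb R^2$, any $\sigma\in(0,1]$ and any $s>0$, with probability at least $1-e^{-s}$,
$$\sup_{R:\,P(R)\le\sigma^2}|P_n(R)-P(R)|\lesssim\sigma\sqrt{\frac{s+\log(e/\sigma)}n}+\frac{s+\log(e/\sigma)}n,$$
where $R$ ranges over products of two intervals.

We may assume $n\delta^2\ge1$, since the lemma is otherwise vacuous. Apply the bound to each pair of anchors, with $\sigma^2=2^{-l}$ and $s=n\delta^2+l$ for $l=0,1,\dots$. Let $\mathcal E$ be the event that all these bounds hold. Its complement has probability at most $p^2e^{-n\delta^2}$.

Given $R$, take the largest $l$ with $2^{-l}\ge\max(P(R),\delta^{3/2})$. Then $\sigma\sqrt{1+l}\lesssim\sigma^{2/3}$ and $1+l\lesssim\delta^{-1/2}$. Hence, on $\mathcal E$,
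$$|P_n(R)-P(R)|\lesssim\delta\sigma\sqrt{1+l}+\delta^2(1+l)\lesssim\delta\,(P(R)+\delta^{3/2})^{1/3}.\tag{7}$$

*(a)* Put $\omega=\mathbb P(X_i\in I)+\delta^{3/2}$. By (7), $|w_i(I)-\omega|\lesssim\omega\,(\delta^{3/2}/\omega)^{2/3}$. This gives $w_i(I)\lesssim\omega$. It also gives $w_i(I)\ge\omega/2$ unless $\omega\lesssim\delta^{3/2}$, and in that case $\omega\lesssim w_i(I)$ trivially. The norm bound follows from $\|1_I\|_6=\mathbb P(X_i\in I)^{1/6}$.

*(b)* The probability of $I\times J$ is at most the smaller of its two marginal probabilities. By (7) and (a), its empirical error is therefore $\lesssim\delta\,w_i(I)^{1/6}w_j(J)^{1/6}$. The product of the two marginal probabilities has empirical error $\lesssim\delta w_i(I)^{1/3}w_j(J)+\delta w_i(I)w_j(J)^{1/3}$, which obeys the same bound. Now extend bilinearly.

*(c)* By scaling, it suffices to treat a nondecreasing $\phi$ with $\|\phi\|_8\le1$. Put $T=\delta^{-3/16}$ and
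$$\tilde\phi=\delta\sum_{1\le l\le T/\delta}\big(1\{\phi\ge l\delta\}-1\{\phi\le-l\delta\}\big).$$
On the range of $X_i$, each set in this sum agrees with a half-line of probability at most $\min(1,(l\delta)^{-8})$. This bound is at least $\delta^{3/2}$. By (a), the weighted sum in the definition of $\mathcal U_i$ is therefore $\lesssim\delta\sum_l\min(1,(l\delta)^{-8/7})\lesssim1$.

Finally, $|\phi-\tilde\phi|\le\delta+|\phi|1\{|\phi|>T\}$. The $L^{6/5}$ norm of the right side is at most $\delta+T^{-17/3}\le2\delta$. ∎

## Appendix B. Proof of Theorem 1

We work on $\mathcal E$ and choose the constants in the order $\Lambda,N,\Theta,M$. No implied constant before the last paragraph depends on $\Theta$, provided $\Theta$ is large enough. We may assume $\delta\le1/\Theta$, since otherwise all cells are discarded and the claim holds with $M=\Theta$.

By (2), Lemma 1 and Hölder's inequality, every step function $u$ of $X_i$ satisfies
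$$\operatorname{Cov}_n(u,\tilde f_{jk})=\rho_{ij}^k\,a_k(u)+O(L_k\delta\|u\|_*)\quad(j\neq i),\qquad a_1(\tilde f_{j1})=1+O(L_1\delta).\tag{8}$$
The identity in (A2) is used only through (8), which remains true if that identity has $L^2$ error $O(\delta)$. In Steps 1 and 2, implied constants depend only on $m$ and $L_1$.

**Step 1: the scale factors.** By (1) and Lemma 1, $D_{ij}\lesssim|\rho_{ij}|+\delta$. By (8), $\operatorname{Cov}_n(\tilde f_{i1},\tilde f_{j1})=\rho_{ij}+O(\delta)$. This covariance has modulus at most $D_{ij}\|\tilde f_{i1}\|_*\|\tilde f_{j1}\|_*$. Therefore
$$|\rho_{ij}|\lesssim D_{ij}+\delta\ \text{ on all cells},\qquad |\rho_{ij}|\asymp D_{ij}\ \text{ on cells that are not discarded}.\tag{9}$$

In each tree of the forest, including isolated vertices, give one vertex the scale factor $1$. Determine the others by requiring $s_it_j\rho_{ij}=D_{ij}$ on forest edges. By (9), $|s_i|\asymp|t_j|\asymp1$. The claim of the theorem holds exactly on the forest.

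Now fix a cell $e=(i_0,j_0)$ treated in step 3 of the algorithm. Every edge of its cycle has $D_{ij}\ge D_e$, because the forest has maximum weight. Twin cells form a matching and have strictly larger weight than all other cells, so they belong to the forest. Hence $|\rho_e|\le1-\gamma$. Put
$$c^*=s_{i_0}t_{j_0}\rho_e,\qquad\tau=\operatorname{alt}(\rho),\qquad\varepsilon=\delta/D_e\le1/\Theta .$$
Since $\operatorname{alt}$ is invariant under scaling,
$$\operatorname{alt}(C^c)=\tau c/c^*.\tag{10}$$

**Step 2: a value near $c^*$ is admissible.** Let $c^\circ$ be a multiple of $\delta$ nearest to $c^*$. Then $c^\circ/c^*=1+O(\varepsilon)$ and $|c^\circ|\asymp D_e$.

Let $b_j$ be the vector with entries $a_1(1_I(X_j))/w_j(I)^{1/6}$. Lemma 1(a) gives $\|b_j\|_\infty\lesssim1$. Since $|a_1(\tilde f_{j1})|\le\|b_j\|_\infty\|\tilde f_{j1}\|_*$, (8) gives $\|b_j\|_\infty\gtrsim1$.

Take $u_i=s_i\tilde f_{i1}\in O(1)\,\mathcal U_i$. Applying (8) with the roles of $i$ and $j$ exchanged, we obtain, in the supremum norm,
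$$\Gamma_ju_i=s_i\rho_{ij}b_j+O(\delta).\tag{11}$$
Thus $\|\Gamma_{j_0}u_{i_0}\|_\infty\gtrsim D_e$, and $\Gamma_ju_i/C^{c^\circ}_{ij}=b_j/t_j+O(\varepsilon)$ on every edge of the cycle. So $c^\circ$ is admissible for a sufficiently large $\Lambda=\Lambda(m,L_1)$, which we now fix.

**Step 3: every admissible value has a low-degree component.** Let $c$ be admissible, with functions $u_i$. By (3), Lemma 1(b) and (9), there is a step function $g$ of $X_{j_0}$ with $\|g\|_*\le1$ and
$$|\operatorname{Cov}(u_{i_0},g)|\ge D_e/\Lambda-O(\Lambda\delta)\ge c_1|\rho_e|,$$
where $c_1>0$ depends only on $m$ and $L_1$.

In the expansion (1), the terms with $k>N$ contribute at most
$$|\rho_e|^{N+1}(\operatorname{Var}u_{i_0}\operatorname{Var}g)^{1/2}\le O(\Lambda)(1-\gamma)^N|\rho_e|.$$
Choose $N=N(m,\gamma,L_1)$ so that this is at most $c_1|\rho_e|/2$. From now on, implied constants may depend on $m,\gamma,L_1,\dots,L_N$.

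Since $|a_k(g)|\lesssim1$, some $k\le N$ satisfies $|\rho_e|^{k-1}|a_k(u_{i_0})|\gtrsim1$. Both factors are bounded above, so
$$|\rho_e|^{k-1}\gtrsim1,\qquad|a_k(u_{i_0})|\gtrsim1.\tag{12}$$

**Step 4: every admissible value corresponds to a power of $\tau$.** For this $k$, put $x_{ij}=\rho_{ij}^k/C^c_{ij}$ on the cycle. Each edge has $|\rho_{ij}|\gtrsim|\rho_e|$ and $|C^c_{ij}|\asymp|\rho_{ij}|$. By (12), $|x_{ij}|\asymp1$.

Condition (4) and $\|\tilde f_{jk}\|_*\lesssim1$ imply
$$\big|\operatorname{Cov}_n(u_i,\tilde f_{jk})/C^c_{ij}-\operatorname{Cov}_n(u_{i'},\tilde f_{jk})/C^c_{i'j}\big|\lesssim\varepsilon .$$
By (8), and because $|C^c|\gtrsim D_e$ on the cycle, this gives
$$a_k(u_{i'})=(x_{ij}/x_{i'j})\,a_k(u_i)+O(\varepsilon).$$
Going once around the cycle, starting along $e$, yields $a_k(u_{i_0})=\operatorname{alt}(x)\,a_k(u_{i_0})+O(\varepsilon)$. By (12), $\operatorname{alt}(x)=1+O(\varepsilon)$. Since $\operatorname{alt}(x)=\tau^k/\operatorname{alt}(C^c)$, we conclude that
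$$\operatorname{alt}(C^c)=\tau^k(1+O(\varepsilon)).\tag{13}$$
Fix $\Theta$ large enough for the preceding steps, and so that all relative errors $O(\varepsilon)$ are at most $1/2$.

**Step 5: selection.** If $\tau>0$, then (13) shows that every admissible value has a positive alternating product. If $\tau<0$, then $c^\circ$ has a negative one by (10). In both cases $c^\circ$ is retained, and the selected value $\hat c$ has the sign of $c^*$.

Let $k$ be the exponent that (13) assigns to $\hat c$. Comparing $\hat c$ with $c^\circ$ in the minimization gives
$$k\,\big|\log|\tau|\big|\le\big|\log|\tau|\big|+O(\varepsilon).$$
By (10) and (13), it follows that $\log(\hat c/c^*)=(k-1)\log|\tau|+O(\varepsilon)=O(\varepsilon)$. Hence $|\hat c-c^*|\lesssim\varepsilon D_e=\delta$.

Finally, on discarded cells (9) gives $|s_it_j\rho_{ij}|\lesssim\Theta\delta$. The theorem follows for a sufficiently large $M$. ∎

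## Appendix C. Proof of Theorem 2

The improvement from $O(n^{-1/2})$ to $o(n^{-1/2})$ rests on the following lemma.

**Lemma 2.** *Let $P$ be a distribution on $\mathbb R$. Let $\mathcal V$ consist of the mean-zero step functions $c_0+\sum_ac_a1_{H_a}$, with half-lines $H_a$, such that $\sum_a|c_a|P(H_a)^{1/7}\le1$.*

*(i) $\mathcal V$ is relatively compact in $L^4(P)$.*

*(ii) If a finite signed measure $\nu$ satisfies $|\nu(I)|\le P(I)^{1/6}$ for all intervals $I$, then $|\int g\,d\nu|\lesssim\|g\|_1^{1/36}$ for all $g\in\mathcal V$.*

*Proof.* For $\theta\in(0,1]$ write $g=g'+g''$, where $g''$ collects the terms with $P(H_a)\le\theta$. Then
$$\|g''\|_4\le\theta^{3/28},\qquad\|g''\|_1\le\theta^{6/7},\qquad\Big|\int g''d\nu\Big|\le\theta^{1/42}.$$
The function $g'$ has total variation at most $\theta^{-1/7}$ and mean at most $1$ in modulus. Hence $\sup|g'|\le2\theta^{-1/7}$. For fixed $\theta$, such functions are relatively compact in $L^4(P)$ by Helly's selection theorem. So $\mathcal V$ is totally bounded, which proves (i).

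For (ii), note that $\|g\|_1\le2$, and take any $\theta$ with $\|g\|_1\le2\theta^{6/7}$. Then $\|g'\|_1\le3\theta^{6/7}$. For $s>0$, the sets $\{g'>s\}$ and $\{g'<-s\}$ together consist of some number $n_s$ of disjoint intervals. Counting level crossings gives $\int_0^\infty n_s\,ds\lesssim\theta^{-1/7}$. Two applications of Hölder's inequality yield
$$\Big|\int g'd\nu\Big|\le\int_0^\infty n_s^{5/6}P(|g'|>s)^{1/6}ds\lesssim\theta^{-5/42}\|g'\|_1^{1/6}\lesssim\theta^{1/42}.$$
Taking the infimum over such $\theta$ proves (ii). ∎

*Proof of Theorem 2.* Implied constants may now depend on the fixed distribution. By (9), (11) and Theorem 1, the functions $s_i\tilde f_{i1}$ solve (5) for large $\Lambda'$ and $n$.

Consider any sequence of samples in $\mathcal E$ with $n\to\infty$, together with any solutions of (5), centred to have mean zero. It suffices to find a subsequence along which (6) holds and the $\alpha_i$ have finite nonzero limits. By Lemmas 1(a) and 2(i), we may assume that $\hat u_i\to v_i$ in $L^4$. We may also assume that $s_i$ and $t_j$ converge to nonzero limits $\bar s_i$ and $\bar t_j$.

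**Step 1: the limits are linear in $Z$ on average.** Test the first condition in (5) against $\tilde f_{jk}$, use (8), and pass to the limit. Whenever $\rho_{ij}\rho_{i'j}\ne0$ and $i,i'\neq j$, we get
$$\rho_{ij}^{k-1}a_k(v_i)/\bar s_i=\rho_{i'j}^{k-1}a_k(v_{i'})/\bar s_{i'} .$$
By connectedness, for each $k$ either all $a_k(v_i)$ vanish or none does. In the latter case, following the cycle in (A3) gives $\operatorname{alt}(\rho)^{k-1}=1$, so $k=1$.

The second condition in (5), together with (1), (9) and Lemma 1, keeps $\max_i\sum_{k\geq 1}a_k(\hat u_i)^2$ bounded away from zero. So not all coefficients of the limits vanish. Therefore
$$\mathbb E[v_i\mid Z_i]=a_1(v_i)Z_i,\qquad a_1(v_i)\ne0\quad\text{for all }i.$$
Put $f_i=v_i/a_1(v_i)$ and $\beta_i=a_1(\hat u_i)$, so that $\beta_i\to a_1(v_i)$.

**Step 2: the bias is $o(\delta)$.** Fix $j$, and choose $l\ne j$ with $\rho_{lj}\ne0$. For $i\ne j$, testing (5) against $\tilde f_{j1}$ gives
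$$\hat C_{ij}/\hat C_{lj}=\beta_i\rho_{ij}/(\beta_l\rho_{lj})+O(\delta).$$
Define
$$W=\hat u_i-\frac{\beta_i\rho_{ij}}{\beta_l\rho_{lj}}\,\hat u_l ,$$
and let $P$ be the law of $X_j$. By (5) and Lemma 1,
$$|\operatorname{Cov}(W,1_I(X_j))|\lesssim\delta\,(P(I)+\delta^{3/2})^{1/6}.$$
If $P(I)\le\delta^{3/2}$, then $\|W\|_6\lesssim1$ bounds the same covariance by a constant times $P(I)^{5/6}\le\delta P(I)^{1/6}$. Hence $|\operatorname{Cov}(W,1_I(X_j))|\lesssim\delta P(I)^{1/6}$ for every interval $I$.

After rescaling, Lemma 2(ii) applies to this signed measure and to the difference between $\hat u_j$ and any later term of its sequence. Letting the later index tend to infinity gives
$$|\operatorname{Cov}(W,\hat u_j-v_j)|\lesssim\delta\,\|\hat u_j-v_j\|_1^{1/36}=o(\delta).$$
By (1) and Step 1, $\operatorname{Cov}(W,v_j)=0$. It follows that
$$\operatorname{Cov}(\hat u_i,\hat u_j)=\beta_i\beta_j'\rho_{ij}+o(\delta),\qquad\beta_j':=\frac{\operatorname{Cov}(\hat u_l,\hat u_j)}{\beta_l\rho_{lj}}\to a_1(v_j).$$

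By symmetry, the same covariance equals $\beta_i'\beta_j\rho_{ij}+o(\delta)$. Put $\alpha_i=\beta_i(\beta_i'/\beta_i)^{1/2}$. For large $n$, the product $\alpha_i\alpha_j$ is the signed geometric mean of $\beta_i\beta_j'$ and $\beta_i'\beta_j$, so it lies between them. Since $\alpha_i\to a_1(v_i)$, this proves (6).

**Step 3: the second sample.** For centred variables $U,V$, the empirical covariance on the second sample has expected absolute error $\lesssim\|U\|_4\|V\|_4/\sqrt n$. By bilinearity and the first part of (6), the sampling errors of $S_{ij}$ and $\alpha_i\alpha_jS^\circ_{ij}$ differ by $o_P(n^{-1/2})$. Their population values differ by $o(n^{-1/2})$ by the second part. ∎

## Appendix D. Proofs of the Corollaries and Theorem 3

*Proof of Corollary 1.* The determinant is Lipschitz on bounded sets. Theorem 1 therefore gives
$$\Big|\det\hat C-\det\Sigma_{AB}\prod_{i\in A}s_i\prod_{j\in B}t_j\Big|\le M'\delta .$$
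The product of the scale factors has modulus at least $M^{-2m}$. Take $c'=\min\{1,M^{-2m}/(3M')\}$. ∎

*Proof of Corollary 2.* It suffices to argue along subsequences with $\hat u_i-\mathbb E\hat u_i\to v_i$ in $L^4$, as in Appendix C. By (6), the population determinant $\det(\operatorname{Cov}(\hat u_i,\hat u_j))_{A\times B}$ is $o(n^{-1/2})$. The limiting matrix has rank $r-1$, so its cofactor matrix is $xy^T$ for nonzero vectors $x,y$.

The delta method and the bound in Step 3 of Appendix C show that $\sqrt n\det S_{AB}$ converges to a centred normal law with variance
$$\sigma^2=\operatorname{Var}\big[(x^Tv_A)(y^Tv_B)\big].$$
Since $A$ and $B$ are disjoint, the conditional expectation of this product given $Z$ is a product of two nondegenerate centred Gaussian variables. Hence $\sigma^2>0$.

The centred $\hat u_i$ are bounded in $L^6$, so their products of degree at most four are uniformly integrable. The weak law of large numbers for triangular arrays gives $\hat\sigma^2\to\sigma^2$ in probability. ∎

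*Proof of Theorem 3.* For $A=\{i\}\cup K$ and $B=\{j\}\cup K'$, the Schur complement formula gives
$$|\det\Sigma_{AB}|=|\rho_{ij\cdot K}|\,(\det\Sigma_{AA}\det\Sigma_{BB})^{1/2}.$$
This is zero under d-separation and at least $\gamma^{d+1}\lambda$ otherwise. Apply Corollary 1 with $m=d+1$ and $\delta=c'\gamma^{d+1}\lambda$. For the stated sample size, all tests are correct with probability at least $1-\eta$.

On this event the PC algorithm removes no true edge. Two nonadjacent variables are d-separated by the parents of one of them. These parents number at most $d$, have twins, and remain adjacent to their child throughout the algorithm. Hence every false edge is removed. The orientation phase is correct for any choice of valid separating sets [17], so the output is the Markov equivalence class of $\mathcal G$.

For the lower bound, let $d\ge1$ and $\lambda,\gamma\le1/2$. On $p_0\asymp p$ exactly observed variables, consider the $\binom{p_0}2$ models that have a single edge, with correlation $\lambda$. Each has Kullback–Leibler divergence $-\tfrac12\log(1-\lambda^2)\le\lambda^2$ from $\mathcal N(0,I)$. By Fano's inequality, every procedure errs on one of them with probability at least
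$$1-\frac{n\lambda^2+\log2}{\log\binom{p_0}2}.$$
Reliable recovery therefore requires $n\gtrsim\lambda^{-2}\log p$. ∎
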